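# Multicriteria Design of Directed Tours: A Constant Factor for Any Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asymmetric traveling salesman problem with $k$ nonnegative linear budget constraints, where a tour is a closed walk through all vertices. We prove that there is an absolute constant $C$ with the following property. For every fixed $k$, a deterministic polynomial time algorithm finds a tour within a factor $C$ of every budget, whenever some tour meets all budgets. The previously published factors are $O(k)$ and $O(\log n)$. The constant is large, and the exponent of the running time depends on $k$.

## 1 Introduction

Let $G=(V,E)$ be a directed multigraph on $n\ge2$ vertices, with cost functions $c_1,\dots,c_k:E\to\mathbb Q_{\ge0}$ and budgets $L_1,\dots,L_k>0$, where $k\ge2$. Write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S\subseteq V$. A *tour* is a closed walk that visits every vertex. Constr ATSP asks for a tour that meets all budgets, that is, for a vector $x\in\mathbb Z_{\ge0}^E$ with

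$$
\begin{aligned}
x(\delta^+(S))&\ge1 &&\forall\ \emptyset\ne S\subsetneq V, &&(1)\\
x(\delta^+(v))&=x(\delta^-(v)) &&\forall\ v\in V, &&(2)\\
\textstyle\sum_{e}c_i(e)x_e&\le L_i &&\forall\ i=1,\dots,k. &&(3)
\end{aligned}
$$

If $G$ is complete and every $c_i$ obeys the triangle inequality, a tour can be shortcut to a Hamiltonian cycle at no extra cost.

Budgets have long been studied in network design. An $\alpha$-approximation for one cost, applied to $\sum_i c_i/L_i$, violates each budget by a factor of at most $\alpha k$; see Marathe et al. [12] for two costs. Krysta [7] improved on this for undirected survivable networks with two costs, by extending Jain's iterative rounding [6]. He also observed that an extreme point of the budgeted relaxation is a convex combination of two extreme points of the original one. He asked for further applications of this argument, including ones with several additional constraints.

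The main issue with several constraints is whether the factor must grow with their number. For survivable networks, Laddha, Singh and Vempala [8] obtained the factor $k$ and a matching integrality gap. Taziki and Vakilian [17] obtained $O(\log k)$ for connectivity augmentation, even when $k$ is part of the input. For undirected tours and fixed $k$, doubling a spanning tree gives $2+\varepsilon$ [11].

For directed tours, Manthey [10] gave a randomized $O(\log n)$-approximation for fixed $k$. The constant factor for a single cost, due to Svensson, Tarnawski and Végh [16], gives $O(k)$. We know of no better published bound. The relaxation (1)–(3) has gap at least $k$. To see this, take $k$ parallel arcs, each costly in a different criterion, and a free return arc.

We show that the factor need not depend on $k$ or $n$. There is a constant $C<10^{10}$ such that, for every fixed $k$ and every feasible instance, a tour with $c_i\le CL_i$ for all $i$ can be found in deterministic polynomial time (Theorem 5).

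The starting point is the convex combination argument. It solves all but $k$ members of any family of independent subproblems. In each remaining subproblem we buy a bounded number of walks that cover most of the fractional cost in every criterion. We then split the uncovered part into new subproblems of at most half the total cost. The resulting series is geometric. Finally, two fractional flows are rounded, and all rounding errors are repaired by a constant number of laps around one closed walk.

The single-criterion algorithm is used as a black box. Several other ideas also have earlier sources:

- Covering much of an instance by a backbone and recursing on the rest comes from [16].
- Completing a connected subgraph by a circulation follows [2].
- Forcing an arc into a set through an auxiliary node follows [15].
- Guessing heavy elements and using faces of low dimension follows [5].

## 2 Polyhedral theorems

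We scale so that $L_i=1$ and write $c=(c_1,\dots,c_k)$. Inequalities between vectors, or between a vector and a number, hold in every coordinate. Running times refer to fixed $k$.

A *link* is a directed path of $G$, treated as one arc from its first vertex to its last. Its cost is the sum of the costs of its arcs. A *flow* is a nonnegative rational vector on a set of links. For a vector $y$ on links we use the following notation.

- $\bar y$ is the vector on $E$ obtained by replacing each link by its arcs.
- $\mathrm{ex}_y(v)$, the *excess*, is the weight entering $v$ minus the weight leaving $v$.
- $y[S]$ is the restriction of $y$ to links with both ends in $S$.
- $d_y(A,B)$ is the weight of the links between $A$ and $B$, in either direction. We write $d_y(A)$ when $B$ is the complement of $A$.

The *imbalance* of $y$ is $\|\mathrm{ex}_y\|_1$. A *circulation* is a flow of imbalance zero. A flow is *$\kappa$-connected on $S$* if $d_y(A,S\setminus A)\ge\kappa$ for all $\emptyset\ne A\subsetneq S$.

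We use three known facts. Put $\alpha=23$.

**(F1)** If $y$ is a $2$-connected circulation on $X$, one can compute in polynomial time a convex combination of tours of $X$ that is at most $\alpha y$.

Indeed, such a $y$ satisfies (1)–(2). For any one nonnegative cost function, Traub and Vygen [18] compute a tour of cost at most $22+\varepsilon$ times the optimum over (1)–(2). The method of Carr and Vempala [4] turns this algorithm into the stated decomposition.

**(F2)** A flow that is $2$-connected on $S$ dominates a convex combination of spanning trees of $S$, with directions ignored. The combination can be computed in polynomial time [13].

**(F3)** Let $y$ be $\kappa$-connected on $S$, and let $b:S\to\mathbb R$ have sum zero. Then there is a signed vector $h$ with $\mathrm{ex}_h=b$ and $|h|\le\frac{\|b\|_1}{2\kappa}\,y[S]$.

This follows from the max-flow min-cut theorem, since $|b(A)|\le\|b\|_1/2$ for every $A$.

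### 2.1 A first polyhedral theorem

Our subproblems will be connected and almost balanced.

A *cell* is a pair $(S,y)$, where $y$ is a flow on links with both ends in $S$, is $2$-connected on $S$, and has imbalance at most $48$. A *solution* of the cell is an integral flow on its links that connects $S$, with directions ignored, and has imbalance at most $200\alpha$.

We extend $y$ to a circulation $\hat y$ using a new *root* $\rho$ and artificial *root links* of cost zero. First cancel each excess by a link to or from $\rho$. Then add a cycle of weight one through $\rho$ and some vertex of $S$. The circulation $\hat y$ is $2$-connected on $S\cup\{\rho\}$, and its root links have total weight at most $50$.

**Lemma 1.** *For a cell $(S,y)$ one can compute in polynomial time*

*(a) a convex combination, at most $2\alpha\hat y$, of tours of $S\cup\{\rho\}$ that each traverse root links at most $100\alpha$ times;*

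*(b) a convex combination, at most $(2\alpha+1)y$, of solutions of the cell.*

*Proof.* Apply (F1) to $\hat y$. Tours with more than $100\alpha$ root traversals have total coefficient at most $1/2$. Discarding them and rescaling gives (a).

Deleting $\rho$ from such a tour leaves at most $50\alpha$ walks that cover $S$. Combine the tour with an independently chosen spanning tree from (F2). Adding fewer than $50\alpha$ of the tree's links connects the walks. The imbalance is then at most $200\alpha$, and the average is at most $(2\alpha+1)y$. □

**Theorem 1.** *Given cells $(S_j,y^j)$, one can compute in polynomial time solutions for all but at most $k$ of them, of total cost at most $(2\alpha+1)\sum_jc(y^j)$.*

*Proof.* Treat the coefficients in Lemma 1(b) as nonnegative variables. Require that they sum to one in each cell, and impose the $k$ stated cost bounds. This system is feasible. At an extreme point, the number of positive variables is at most the number of cells plus $k$. So all but at most $k$ cells have exactly one positive variable. Take the corresponding solutions. □

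### 2.2 A covering theorem

We now make partial progress in a single cell. Put $K=58\cdot6144$.

**Theorem 2.** *For a cell $(S,y)$ one can compute in polynomial time a flow $f$ on its links and a family of walks along its links, with the following properties. A walk may be a single vertex.*

*(a) The number of walks is bounded by a function of $k$, and their sum is at most $f$.*

*(b) $c(f)\le2\alpha K\,c(y)$, and $f$ has imbalance at most $100\alpha K$.*

*(c) The set $R$ of vertices of $S$ on none of the walks satisfies $c(y[R])\le c(y)/6144$.*

The proof rounds variables while controlling a second moment, in the spirit of Bansal [3].

*Proof.* Let $\mu_i(v)$ be the fraction of $c_i(y)$ contributed by links leaving $v$. If $c_i(y)=0$, let $\mu_i$ be any probability distribution on $S$. For (c) it suffices to have $\mu_i(R)\le58/K$ for all $i$.

Count root traversals as an additional cost. By Carathéodory's theorem, we may reduce the combination in Lemma 1(a) to at most $k+2$ tours, keeping its $k+1$ costs. Take $K$ copies of each. This gives tours $F_1,\dots,F_q$, where $q\le K(k+2)$, with weights $\theta_j\in[0,1]$ of sum $K$. On each tour designate one visit to each $v\in S$, called its *pass* through $v$.

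Let $J\subseteq S$ be a nonempty set of *junctions*. Cutting every tour at its passes through $J$ divides it into *segments*. A pass through a junction belongs to the segment that starts there. A *weighting* assigns numbers in $[0,1]$ to the segments so that

- flow is conserved at each junction, and
- the $k+1$ total costs equal those of $\sum_j\theta_jF_j$.

If junctions are added, the smaller segments inherit their weights, and we again have a weighting. A pass has the weight of its segment.

Let $u_j(v)$ be the weight of the pass of $F_j$ through $v$, and let $u(v)=\sum_ju_j(v)$. Define

$$
\Phi_i=\sum_{v\in S}\mu_i(v)\Big((u(v)-K)^2-4\sum_ju_j(v)^2\Big),\qquad
\Psi=\sum_{i=1}^k k^{\Phi_i},
$$

$$
M_i=\sum_{v\in S\setminus J}\mu_i(v)\,\big|\{j:0<u_j(v)<1\}\big|.
$$

Start with one junction and $u_j\equiv\theta_j$. Then $\Psi\le k$ and $M_i\le q$.

*Reducing one $M_i$.* We describe a step that reduces $M_i$ and increases neither $\Psi$ nor any other $M_{i'}$. Put $m=|J|+2k+1$. Draw $m$ independent vertices from $\mu_i$ and add them to $J$. For a resulting segment $s$ of fractional weight, let $\ell(s)$ be the $\mu_i$-measure of its passes through vertices that are not junctions.

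Fix a pass counted in the old $M_i$, and move forward along its old segment. The probability that no vertex was drawn from an initial stretch of measure $t$ is $(1-t)^m$. So the expected measure of the stretch before the first new junction is at most $\int_0^1(1-t)^m\,dt\le1/m$. Summing over the starting pass gives

$$
\mathbb E\sum_s\ell(s)^2\le 2M_i/m. \tag{4}
$$

Fix a draw for which the sum is at most this bound.

Now minimize $\Psi$ over all weightings that agree with the current one on its segments of weight $0$ or $1$. At a minimizer, put $\mu=\sum_{i'}k^{\Phi_{i'}}\mu_{i'}$. Let $A$ be the set of fractional segments whose passes have positive total measure $\mu(s)$.

Consider the directions $\xi\in\mathbb R^A$ that preserve flow conservation and the $k+1$ costs, and are orthogonal to the gradients of $\Phi_1,\dots,\Phi_k$. There are at most $2m$ such conditions, so these directions form a space of dimension at least $|A|-2m$. A move by $t\xi$ changes $\Psi$ by

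$$
t^2\ln k\,\big(Q(\xi)-4D(\xi)\big)+O(t^4),
$$

where

$$
Q(\xi)=\sum_v\mu(v)\Big(\sum_{s\in A\text{ with a pass through }v}\xi_s\Big)^2,\qquad
D(\xi)=\sum_{s\in A}\mu(s)\xi_s^2 .
$$

By minimality, $Q\ge4D$ on this space.

The form $Q$ is positive semidefinite. Its diagonal is $D$, because a segment contains at most one pass through each vertex. Hence $D^{-1/2}QD^{-1/2}$ has trace $|A|$, and at most $|A|/4$ of its eigenvalues are at least $4$. Therefore $|A|-2m\le|A|/4$, that is, $|A|\le8m/3$.

By (4) and the Cauchy–Schwarz inequality, the new value of $M_i$ is at most

$$
\sqrt{16M_i/3}\le\max\{M_i/2,\ 11\}.
$$

After $\lceil\log_2q\rceil$ steps for each $i$, we have $M_i\le11$ for all $i$. The size of $J$ is then bounded by a function of $k$.

*The walks.* Take the segments of weight one, broken at their visits to $\rho$, and the junctions as single vertices. Let $f$ be the weighted sum of all segments, with root links deleted. Then (a) and (b) hold.

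Since $\Psi\le k$, we have $\Phi_i\le1$. Put $\Sigma_i=\sum_v\mu_i(v)(u(v)-K)^2$. As $u_j(v)^2\le u_j(v)$,

$$
\Sigma_i\le1+4K+4\sqrt{\Sigma_i}\le9+4K+\Sigma_i/2 .
$$

Thus $\Sigma_i\le9K$, and the vertices with $u(v)<K/2$ have $\mu_i$-measure at most $36/K$. Every other vertex of $R$ has at least $K/2$ fractional passes. These vertices have measure at most $2M_i/K\le22/K$. This proves (c).

The algorithm does not have to carry out the minimizations. It enumerates the final set $J$ and the segments of weight one, checks (c), and finds the remaining weights by linear programming. □

### 2.3 A decomposition theorem

The flow on the uncovered set can be far from balanced. We show that this set can nevertheless be divided among new cells, all dominated by a circulation that stays inside it.

**Lemma 2.** *Let $y$ be a flow and $R$ a set of vertices. One can compute a circulation $z\le y[R]$ and a partition of $R$ into an ordered sequence of* levels *such that, for each link $e$ inside $R$,*

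- *$z_e\ge y_e/2$ if $e$ stays within a level;*
- *$z_e\le y_e/2$ if $e$ goes to a later level;*
- *$z_e=y_e$ if $e$ goes to an earlier level.*

*Proof.* Replace each link inside $R$ by two parallel arcs of capacity $y_e/2$, with costs $-1$ and $0$. Take a minimum-cost circulation and integral optimal potentials $\pi$. The reduced cost of an arc $(u,v)$ is its cost plus $\pi(v)-\pi(u)$. Arcs of negative reduced cost are saturated, and arcs of positive reduced cost are empty. The sets of equal potential, in increasing order, are the required levels. □

**Theorem 3.** *Let $y$ be a $2$-connected circulation on $X$. Let $R\subsetneq X$, where $R$ does not contain the root if there is one. In polynomial time one can compute a circulation $z\le y[R]$, a partition of $R$ into* clusters *$W_1,\dots,W_p$, and a family of cells, such that:*

*(a) $y$ is $\frac1{16}$-connected on each cluster;*

*(b) $d_y\big(W_j,\ (X\setminus R)\cup W_1\cup\dots\cup W_{j-1}\big)\ge\frac18$ for each $j$;*

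*(c) each cluster lies in the vertex set of one of the cells;*

*(d) the flows $y'$ of the cells satisfy $\sum\bar y'\le3072\,\bar z$.*

*Proof.* Take $z$ and the levels from Lemma 2, and process the levels in order. Let $L'$ be the unassigned part of the current level. As the next cluster choose an inclusion-minimal nonempty $W\subseteq L'$ with $d_y(W,L'\setminus W)<1/8$. The set $L'$ satisfies this inequality, and a minimal set can be found by minimum cut computations.

If $W$ is split into nonempty sets $A$ and $B$, minimality gives

$$
2d_y(A,B)+d_y(W,L'\setminus W)\ge\tfrac14 .
$$

This proves (a).

For (b), let $a$ be its left-hand side, and let $s=d_y(W,L'\setminus W)<1/8$. Let $I$ be the $y$-weight entering $W$ from later levels, and $O$ the $y$-weight leaving $W$ for later levels. Conservation of $z$ and of $y$ gives

$$
I\le O/2+a+s,\qquad O\le I+a+s .
$$

Hence $I\le3(a+s)$. At least one unit of $y$ enters $W$, so $1\le I+a+s\le4(a+s)$. This proves (b).

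*Construction of the cells.* We maintain a union $R'$ of clusters and a circulation $w$ on $R'$. Initially $R'=R$ and $w=z$. Links inside the remaining clusters will keep their weights. Since each cluster lies within a level, $w$ is $\frac1{32}$-connected on it. Consequently,

$$
\text{every }A\subseteq R'\text{ with }d_w(A)<\tfrac1{32}\text{ is a union of clusters.} \tag{5}
$$

Put $\tau=1/192$. Choose an inclusion-minimal nonempty $S\subseteq R'$ with $d_w(S)<\tau$. Apply Lemma 2 to $w$ and $S$, obtaining a circulation $w'$ and a new sequence of levels.

Consider a cut of $S$ between two consecutive levels. Let $F$ and $B$ be its forward and backward $w$-weights. Conservation of $w'$ gives $B\le F/2$. Less than $\tau/2$ enters $S$, so conservation of $w$ gives $F<B+\tau/2$. Thus $F+B<3\tau/2$. A link with exactly one end in a level $L$ crosses one of two such cuts or the boundary of $S$. Hence $d_w(L)<4\tau$.

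Split each level $L$ repeatedly along internal cuts of weight less than $\tau/4$, until no part has such a cut. Suppose this produces $r\ge2$ parts. Each is a proper subset of $S$, so each has boundary at least $\tau$. Therefore

$$
r\tau<4\tau+(r-1)\tau/2,
$$

which gives $r\le6$. Whether or not $L$ was split, every part $P$ has $d_w(P)<6\tau=1/32$. By (5), it is a union of clusters.

The flow $w[P]$ is $\frac\tau4$-connected on $P$, and its imbalance is at most $d_w(P)$. So $\big(P,\frac8\tau w[P]\big)$ is a cell. Output these cells. Since each lies within a level, their flows sum to at most $\frac{16}\tau w'=3072\,w'$.

Now remove $S$ from $R'$ and update $w$ as follows. Decompose the part of the circulation $w-w'$ that touches $S$ into cycles inside $S$ and passages through $S$. Discard the cycles. Replace each passage by one link, shortening its walk in $G$ to a path and discarding loops.

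The result is a circulation on $R'\setminus S$. It has no more links than before, and its expansion to $E$ is at most $\bar w-\bar w'$. Repeat until $R'$ is empty. The vectors $\bar w'$ from all repetitions sum to at most $\bar z$. This proves (c) and (d). □

### 2.4 A rounding theorem

We will round flows while allowing conservation to fail at a bounded number of nodes. This number may depend on $k$. The accumulated error along a tour must not.

Without its assertion about vectors, the next lemma follows from the usual pairing argument for two permutations [14]. The additional work is to make all cycles of the pairing short.

**Lemma 3.** *For every $\varepsilon\in(0,1)$, the following holds for all sufficiently large $N$. Let at most $N$ ordered pairs $(a_s,b_s)$ of points on a line be given, each with a vector $\gamma_s$ of Euclidean norm at most $\omega$. Then there are signs $\sigma_s\in\{-1,1\}$ with $\|\sum_s\sigma_s\gamma_s\|_2\le\varepsilon N\omega$ and*

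$$
\Big|\sum_s\sigma_s\big(\mathbf 1[a_s\le p]-\mathbf 1[b_s\le p]\big)\Big|\le5\qquad\text{for every point }p. \tag{6}
$$

*Proof.* Call the pairs *chords*. By adding dummy chords and separating coincident ends, we may assume that there are $N$ chords with $2N$ distinct ends.

Match the ends in pairs, called *joints*. Chords and joints together form cycles. Call a cycle *short* if it has at most $\varepsilon^2N$ chords, and *long* otherwise. It suffices to find a matching in which all cycles are short and at most five joints span any point.

To see this, orient each cycle, and give a chord the sign $+1$ if it is traversed from $a_s$ to $b_s$. A cycle crosses each point equally often in both directions, so (6) holds. Choose the orientations one at a time, so that the signed vector of each cycle has nonpositive inner product with the previous sum. The squared norm of the total is then at most $\varepsilon^2N^2\omega^2$.

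Put $D=\lceil17/\varepsilon^2\rceil$. Initially match the first end with the second, the third with the fourth, and so on. Call these joints *fresh*. We will also maintain a family of disjoint intervals, called *walls*, which is initially empty.

A joint is *live* if it is fresh and lies on a long cycle. A *gap* consists of two live joints with no live joint between them on the line. The *distance* between two joints is the least number of chords between them along a cycle, and is infinite if they lie on different cycles. A gap is *far* if this distance exceeds $D$, and *free* if it contains no wall.

*First phase.* Suppose there are at least $N/D$ gaps that are both free and far. Greedily select $t\ge N/(D(8D+4))$ of them, so that their $2t$ joints have pairwise distances greater than $D$. This is possible because each selection excludes at most $8D+4$ gaps.

Cut the cycles at the selected joints. This produces $2t$ strands, each with more than $D$ chords. Regard the strands as edges of a $4$-regular multigraph whose vertices are the selected gaps. Ignore the at most $\sqrt N$ strands with more than $\sqrt N$ chords.

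While at least $3t/2$ edges remain, there is a cycle with $O(\log N)$ edges [1]; remove it. For large $N$, we remove at least $t/2-\sqrt N\ge t/4$ strands. Each removed cycle has $O(\sqrt N\log N)\le\varepsilon^2N$ chords.

Rematch the four ends at each selected gap, so that every removed cycle becomes a cycle of chords and joints. These new joints are not fresh. Declare the interval spanned by the four ends a wall. Walls remain disjoint, because they contain no live joint and only free gaps are selected.

This creates $t$ walls and moves at least $tD/4$ chords into short cycles, which are never changed again. Repeat as long as possible. In total there are at most $4N/D$ walls.

*Second phase.* At most $5N/D$ gaps are now far. By setting aside at most $N/D^2$ chords, cut the long cycles into *pieces* with between $D^2$ and $2D^2$ joints each.

If a gap has its joints in different pieces and is not far, its left joint is among the $2D$ joints nearest to a chord that was set aside. Hence at most $7N/D$ gaps join different pieces. The live joints therefore form at most $7N/D+1$ consecutive *runs*, each belonging to a single piece.

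For each piece, form the multigraph whose vertices are its runs and its nonfresh joints, and whose edges are its chords. Partition the edges into a subgraph with even degrees and a forest. Set aside the chords of the forest as well. There are at most $8N/D$ nonfresh joints, so altogether at most $17N/D\le\varepsilon^2N$ chords are set aside.

Rematch the ends on the long cycles as follows:

- In each run, match the ends belonging to the even subgraph consecutively.
- Keep each nonfresh joint whose ends belong to the even subgraph. Either both ends do or neither does.
- Match the ends of all chords that were set aside consecutively along the line.

Each new cycle lies within a piece or consists of chords that were set aside. So it is short for large $N$. A point is spanned by at most one original joint, two joints of a wall, one joint of a run, and one joint of the chords set aside. □

**Theorem 4.** *For all $k$ and $\Lambda\ge1$ there are $\delta>0$ and $N$ with the following property. Let $f$ be a flow with integral excesses in a digraph whose arc costs lie in $[0,\delta]^k$, and suppose $c(f)\le\Lambda$.*

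*In polynomial time one can compute a set $B$ of at most $2N$ nodes and a list of at most $2^N$ integral flows $f'$. Each satisfies $\lfloor f\rfloor\le f'\le\lceil f\rceil$, and $\mathrm{ex}_{f'}=\mathrm{ex}_f$ outside $B$.*

*For every linear order of the nodes, some $f'$ in the list satisfies $c(f')\le2\Lambda+1$ and*

$$
\Big|\sum_{v\le p}\big(\mathrm{ex}_{f'}(v)-\mathrm{ex}_f(v)\big)\Big|\le5\qquad\text{for every node }p. \tag{7}
$$

*Proof.* The polytope

$$
P=\{g:\ \mathrm{ex}_g=\mathrm{ex}_f,\ \lfloor f\rfloor\le g\le\lceil f\rceil\}
$$

is integral. Take an extreme point $g^*$ of $P\cap\{g:c(g)\le\Lambda\}$. It lies in the relative interior of a face of $P$ of dimension at most $k$. Thus its fractional arcs, viewed as an undirected graph, have a cycle space of dimension at most $k$. No node has degree one in this graph. So the graph splits into at most $3k$ paths or cycles whose inner nodes have degree two. Call them *threads*.

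Write $g^*=\sum_{j=0}^k\lambda_jg_j$, where the $g_j$ are vertices of this face. Choose the least $h$ with $2^h\ge k+1$. Since $\sum_j\lfloor2^{h+1}\lambda_j\rfloor\ge2^h$, there are nonnegative multiples $\lambda_j'\le2\lambda_j$ of $2^{-h}$ that sum to one. Put $g=\sum_j\lambda'_jg_j$, so that $c(g)\le2\Lambda$.

On each thread, either all values of $g$ are integral or none is. Keep only the fractional threads. Their arcs have $g_e\ge2^{-h}$, so the sum of $\|c(e)\|_1$ over these arcs is at most $M=2^{h+1}k\Lambda$.

Choose $N\ge6k$ large enough for Lemma 3 with $\varepsilon=1/(4M)$. Put $\omega=4M/N$ and $\delta=\omega/(2k)$. Cut the threads greedily into *blocks* on which $\sum_e\|c(e)\|_1\le\omega$. There are at most $2M/\omega+3k\le N$ blocks. Let $B$ be the set of their end nodes.

Traverse a block $s$ from one end $a_s$ to the other end $b_s$. Its forward arcs have a common fractional part $\theta_s$, and its backward arcs have fractional part $1-\theta_s$. Changing $\theta_s$ within $[0,1]$ respects the arc bounds and alters excesses only at $a_s$ and $b_s$. It changes the cost at a rate $\gamma_s$ with $\|\gamma_s\|_2\le\omega$. The list consists of all ways of setting every $\theta_s$ to $0$ or $1$.

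Given an order, we find a suitable member by rounding one binary digit at a time, as in [9]. For $j=h,\dots,1$, apply Lemma 3 to the blocks for which $\theta_s$ is an odd multiple of $2^{-j}$. Add $\sigma_s2^{-j}$ to each such $\theta_s$. This changes every cost by at most $2^{-j}\varepsilon N\omega=2^{-j}$, and every sum in (7) by at most $5\cdot2^{-j}$. Summing over $j$ completes the proof. □

## 3 The algorithm

Put $\Lambda=105\alpha K$, and take $\delta$ from Theorem 4. Suppose $H$ is a tour with $c(H)\le1$, and order the vertices by their first visits on $H$.

The algorithm does not know $H$. To *guess* means to try all possibilities, abandoning a branch if a required object does not exist. The algorithm keeps a set of *marked* vertices, which will be joined in the last step. Initially one arbitrary vertex is marked.

**Step 1: the relaxation.** Call an arc *heavy* if one of its costs exceeds $\delta$. Guess the at most $k/\delta$ heavy arcs of $H$, mark their ends, and delete all other heavy arcs. Find a nonnegative solution $x$ of (1)–(3). Generation $0$ consists of the cell $(V,x)$.

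**Step 2: the cells.** Put $t^*=\lceil\log_2k\rceil$. For $t=0,\dots,t^*-1$, apply Theorem 1 to generation $t$ and buy the solutions found. Call the at most $k$ other cells *open*. Treat each open cell $(S,y)$ as follows.

1. Buy the walks of Theorem 2, and mark one vertex on each.
2. Let $R$ be the uncovered set. If $t=0$, remove the ends of heavy arcs from $R$.
3. Apply Theorem 3 to $\hat y$ and $R$. Put the resulting cells into generation $t+1$.
4. Choose a vertex $r_W$ in each cluster $W$. If $d_{\hat y}(W,\{\rho\})\ge1/16$, mark $r_W$. This happens for at most $800$ clusters.
5. For every other cluster $W$, consider the links joining it to $S\setminus R$ or to earlier clusters. By Theorem 3(b), those entering $W$ or those leaving $W$ have weight at least $1/32$. Choose such a direction, and call these the *attaching links* of $W$.

For each cell of generation $t^*$, buy a solution from Lemma 1(b) with the least value of $\sum_ic_i$. Let $T_0$ be the sum of everything bought, expanded to arcs of $G$.

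No link with an end in a set $R$ contains a heavy arc. In particular, no attaching link does.

**Step 3: attaching the clusters.** Enlarge $G$ as follows. For every cluster $W$ with attaching links, add a node $a_W$. For each attaching link of $W$, add a private copy of its path, with the same arc costs. The copy has new inner nodes, and its end in $W$ is replaced by $a_W$.

Every node has an *image* in $V$. The image of $a_W$ is $r_W$, the image of an inner node is the vertex it copies, and the image of an original vertex is itself.

If the attaching links enter $W$, prescribe excess $1$ at $a_W$ and $-1$ at $r_W$. If they leave $W$, reverse both signs. Prescriptions at the same vertex add up, and all other excesses are zero. Find a flow $f_1$ with these excesses and $c(f_1)\le\Lambda$.

Apply Theorem 4, treating the costs of heavy arcs as zero. Guess a flow $f_1'$ that is suitable when the nodes are ordered by their images, with ties broken arbitrarily. Mark the images of the nodes of $B$. Also mark $r_W$ whenever $B$ contains an inner node of a private path of $W$.

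Let $T_1$ be $f_1'$ with every private arc replaced by the arc it copies. Let $\Delta_1(v)$ be the sum of $\mathrm{ex}_{f_1'}-\mathrm{ex}_{f_1}$ over the nodes with image $v$.

**Step 4: balancing.** Find a flow $f_2$ in $G$ with

$$
\mathrm{ex}_{f_2}=\Delta_1-\mathrm{ex}_{T_0}-\mathrm{ex}_{T_1},\qquad c(f_2)\le\Lambda. \tag{8}
$$

Apply Theorem 4 in the same way, guess a suitable integral flow $T_2$, and mark the new set $B$. Put $\Delta_2=\mathrm{ex}_{T_2}-\mathrm{ex}_{f_2}$.

The excess of $T_0+T_1+T_2$ is now $\Delta=\Delta_1+\Delta_2$. It vanishes at all unmarked vertices.

**Step 5: closing the tour.** Guess the order $v_1,\dots,v_p$ of the marked vertices, and put $v_{p+1}=v_1$. Find paths $P_j$ from $v_j$ to $v_{j+1}$ with $\sum_jc(P_j)\le2$. Put $s_j=\sum_{i\le j}\Delta(v_i)$. For correct guesses, (7) gives $|s_j|\le10$. The candidate output is

$$
T=T_0+T_1+T_2+\sum_{j=1}^p(s_j+11)P_j .
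$$

> **Algorithm BudgetedTour**
>
> 1. Guess the heavy arcs and solve the relaxation.
> 2. In each generation, solve all but $k$ cells, then cover and decompose the rest. Solve every cell of the last generation.
> 3. Round a flow that attaches the clusters.
> 4. Round a flow that balances all unmarked vertices.
> 5. Join and balance the marked vertices.
>
> Return any candidate that is a tour of cost at most $C=636\alpha K$.

**Fig. 1.** The algorithm for Constr ATSP.

## 4 The analysis

We follow the branch in which all guesses are correct.

**Lemma 4.** *For each generation $t$ there is a circulation $Z_t$ in $G$ with $c(Z_t)\le2^{-t}$ that dominates the sum of $\bar y$ over the cells of that generation.*

*Proof.* Take $Z_0=x$. Let $Z_{t+1}$ be the sum of the circulations $3072\,\bar z$ obtained from the open cells of generation $t$. Domination follows from Theorem 3(d). By Theorem 2(c), each open cell satisfies

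$$
3072\,c(z)\le3072\,c(y[R])\le c(y)/2 .
$$

Hence $c(Z_{t+1})\le c(Z_t)/2$. □

Put $Z=\sum_tZ_t$, so that $c(Z)\le2$. Suppose each cell is given a signed vector of absolute value at most $\beta y$. Expanding these vectors and adding $\beta Z$ gives a nonnegative vector with the same total excesses and cost at most $4\beta$. We use this twice.

**Lemma 5.** *The linear programs in Steps 3 and 4 are feasible.*

*Proof.* For Step 3, normalize $y$ on the attaching links of a cluster $W$ to a probability vector $g_W$. Then $g_W\le32y$. Suppose the links enter $W$; the other case is symmetric.

Send $g_W$ along the private paths, and $-g_W$ along the links themselves. This leaves excess $1$ at $a_W$ and a total deficit of $1$ inside $W$. By Theorem 3(a) and (F3), a signed vector of absolute value at most $16\,y[W]$ moves this deficit to $r_W$.

Within a cell, a link is an attaching link or an internal link of at most one cluster. So adding $32Z$ makes the result nonnegative. Including the private paths, its cost is at most $192\le\Lambda$.

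For Step 4, we cancel the terms of $\mathrm{ex}_{T_0}+(\mathrm{ex}_{T_1}-\Delta_1)$ separately.

*Solved cells.* A solution has imbalance at most $200\alpha$. By (F3), a signed vector of absolute value at most $50\alpha y$ cancels its excess.

*Open cells.* Add the nonnegative difference between the flow $f$ of Theorem 2 and the walks that were bought. A signed vector of absolute value at most $25\alpha Ky$ then cancels the excess of $f$. The flows $f$ have total cost at most $4\alpha K$.

*Clusters.* The prescribed excesses of $f_1$ cancel when nodes are identified with their images. After this identification, $f_1'$ has excess $\Delta_1$. The flow $T_1$ differs only in that each arc at $a_W$ has its true end in $W$ instead of at $r_W$.

By (7), the excess of a single node changed by at most $10$ in the rounding. All arcs at $a_W$ have the same direction, so they carry at most $11$ units. Therefore

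$$
\mathrm{ex}_{T_1}-\Delta_1=\sum_Wb_W,
$$

where $b_W$ is supported on $W$, has sum zero, and satisfies $\|b_W\|_1\le22$. A signed vector of absolute value at most $176\,y[W]$ cancels $b_W$.

Finally add $(25\alpha K+176)Z$. The result is nonnegative and has the excesses in (8). Its cost is at most $104\alpha K+704\le\Lambda$. □

We can now prove the main theorem.

**Theorem 5.** *There is an absolute constant $C<10^{10}$ such that the following holds for every fixed $k$. Given a directed multigraph with $k$ nonnegative rational cost functions and positive budgets, BudgetedTour runs in deterministic polynomial time. It either returns a tour $T$ with $c_i(T)\le CL_i$ for all $i$, or correctly reports that no tour meets all budgets.*

*Proof.* It suffices to show that the correct branch succeeds when $H$ exists.

*The paths of Step 5.* The number $p$ of marked vertices is bounded by a function of $k$. Indeed, there are at most $kt^*$ open cells, and each of them contributes a bounded number of marks. So do Step 1 and the two roundings.

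The first visits to the marked vertices cut $H$ into walks $H_j$ from $v_j$ to $v_{j+1}$. Round all arc costs up to multiples of $1/(pn)$. Each $H_j$ contains a path between its ends of rounded cost at most $c(H_j)+1/p$, and these bounds sum to at most $2$. There are at most $(2pn+1)^k$ relevant rounded cost vectors. Hence dynamic programming finds suitable paths $P_j$.

*Balance.* We have $s_p=0$; put $s_0=0$. The added paths contribute excess $s_{j-1}-s_j=-\Delta(v_j)$ at $v_j$. Their multiplicities lie between $1$ and $21$. Thus $T$ is an integral circulation, and all marked vertices lie in one component of its support.

*Connectivity.* We show, by induction from the last generation to the first, that the vertices of each cell lie in one component of $T$. This is clear for solved cells.

Consider an open cell $(S,y)$. Every vertex of $S\setminus R$ is marked or lies on a bought walk with a marked vertex. By Theorem 3(c) and induction, each cluster $W$ lies in one component.

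If $r_W$ is not marked, the rounding in Step 3 changed no excess at $a_W$ or at an inner node of a private path of $W$. Hence one whole private path carries a unit of $f_1'$. So $T_1$ contains a link joining $W$ to $S\setminus R$ or to an earlier cluster.

Going through the clusters in order, we see that all of $S$ is connected to the marked vertices. Applied to the cell $(V,x)$, the induction shows that $T$ is a tour.

*Cost.* By Theorem 1 and Lemma 4, the solutions bought before generation $t^*$ cost at most $2(2\alpha+1)$. Those of generation $t^*$ cost at most $(2\alpha+1)k2^{-t^*}\le2\alpha+1$. The walks cost at most $4\alpha K$. Hence $c(T_0)\le5\alpha K$.

In each rounding, the arcs that are not heavy cost at most $2\Lambda+1$. Each heavy arc belongs to $H$, has no private copy, and gains less than one unit. So the heavy arcs cost at most $\Lambda+1$. The paths of Step 5 cost at most $42$. Altogether,

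$$
c(T)\le5\alpha K+6\Lambda+46\le636\alpha K=C<10^{10}.
$$

*Running time.* Step 1 has polynomially many branches for fixed $k$. The number of generations and the number of later guesses depend only on $k$. Every other operation takes polynomial time. □

**Corollary 1.** *For every fixed $k$ and nonnegative rational costs, one can compute in deterministic polynomial time a set of tours with the following property. For every tour $H$, some $T$ in the set satisfies $c_i(T)\le2C\,c_i(H)$ for all $i$.*

*Proof.* Shortening a tour to paths between first visits increases no cost and leaves at most $n^2$ arcs. So only polynomially many powers of two are relevant as budgets in each criterion. Run the algorithm for all combinations. Include the budget zero, which is enforced by deleting the arcs of positive cost in that criterion. □

## 5 Conclusions and further questions

For any fixed number of budgets, directed tours can be approximated within one absolute constant. The convex combination argument is used twice, in Theorems 1 and 4. Each time it confines the difficulty to $O(k)$ objects. The remaining arguments handle these objects at a price that affects only the running time.

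We have not tried to optimize $C$, and it would be interesting to bring it close to the best factor for a single cost. We also do not know whether a constant factor can be reached in time $g(k)$ times a polynomial whose degree is independent of $k$.

Theorem 3 does not mention costs, and Theorem 4 applies to arbitrary flow networks. They may therefore be useful for other budgeted design problems. A natural next case is that of Eulerian networks with higher connectivity requirements.

## References

1. N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, **18**, 2002.
2. A. Asadpour, M.X. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, **65**, 2017.
3. N. Bansal. On a generalization of iterated and randomized rounding. In *Proc. 51st STOC*, 2019.
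4. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, **20**, 2002.
5. F. Grandoni, R. Ravi, M. Singh and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, **146**, 2014.
6. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, **21**, 2001.
7. P. Krysta. Bicriteria network design via iterative rounding. In *Proc. 11th COCOON*, 2005.
8. A. Laddha, M. Singh and S. Vempala. Socially fair network design via iterative rounding. *Operations Research Letters*, **50**, 2022.
9. L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, **7**, 1986.
10. B. Manthey. On approximating multicriteria TSP. *ACM Transactions on Algorithms*, **8**, 2012.
11. B. Manthey and L.S. Ram. Approximation algorithms for multi-criteria traveling salesman problems. *Algorithmica*, **53**, 2009.
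12. M.V. Marathe, R. Ravi, R. Sundaram, S.S. Ravi, D.J. Rosenkrantz and H.B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, **28**, 1998.
13. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
14. J. Spencer. *Ten Lectures on the Probabilistic Method.* SIAM, 1987.
15. O. Svensson. Approximating ATSP by relaxing connectivity. In *Proc. 56th FOCS*, 2015.
16. O. Svensson, J. Tarnawski and L.A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, **67**, 2020.
17. M. Taziki and A. Vakilian. Approximation algorithms for multi-criteria network design problems. arXiv:2611.04742, 2026.
18. V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, **51**, 2022.
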